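# Liquid Democracy with Costs: One Recurrence and One Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cost model of Liquid Democracy of Alouf-Heffetz, Janeczko, Lisowski and Papasotiropoulos, casting voters must be chosen within a budget so that everyone is represented. A bound $\ell$ restricts the length of delegation paths, the voting power, or the sum of path lengths to each casting voter. Their main result is that these three problems are polynomially solvable when each voter approves at most one representative. With two approvals they are NP-complete for every fixed $\ell\ge2$, $\ell\ge4$ and $\ell\ge4$, respectively. We give a simpler proof, in which one two-term recurrence and one reduction serve all three problems. We also settle the smaller values of $\ell$, and obtain the same threshold on the number of approvals for control by adding or deleting voters.

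## 1 Introduction

Liquid Democracy lets a voter hand her vote to someone she trusts, who may pass it on in turn. Since only a few people then need to study the issue at hand, a community can reach decisions cheaply. The cheapest arrangement is not always acceptable, however. Trust weakens along a long chain of delegations (Brill et al., 2022), and a few participants may end up holding most of the votes (Gölz et al., 2021).

Alouf-Heffetz et al. (2025) formalized this trade-off by giving every voter a cost for voting and a cost for delegating. They showed that finding a cheap solution with short paths or limited power is easy if the trust graph has maximum out-degree $\Delta\le1$, and hard otherwise (their Theorems 3.5–3.8 and Proposition 3.9). Their proof treats the constraints separately. It uses two dynamic programs with four cases each, a reduction from 3-SAT, and a reduction from Vertex Cover. Both reductions are built for one value of $\ell$ and then padded, and the adaptation to sums of path lengths is left to the reader. We know of no other proof of this dichotomy.

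Our tools have clear precedents. Scanning a tree in depth-first order and jumping over rejected subtrees is the tree knapsack technique of Johnson and Niemi (1983) and Cho and Shaw (1997). The former also apply it to tree partitioning. Our reduction keeps the vertex voters and edge voters of Theorem 3.8 of Alouf-Heffetz et al., along with their idea of a representative who has no room for another vote. Appending paths is a familiar device in hardness proofs for distance domination. Treating many hereditary constraints with one extremal gadget is in the spirit of Lewis and Yannakakis (1980).

### Our Contribution

We prove the dichotomy in the following form, which slightly extends the original range of $\ell$.

> **Main Theorem.** *Bounded Max Length, Bounded Power and Bounded Sum Length are solvable in polynomial time for $\Delta\le1$, with $\ell$ part of the input. For every $\Delta\ge2$ they are NP-complete for every fixed $\ell\ge1$, $\ell\ge4$ and $\ell\ge3$, respectively.*

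The simplification comes from two observations. First, all three requirements are knapsack constraints once the casting voter is fixed. One recurrence therefore solves them all, with no merging of tables and no splitting of capacity among in-neighbors. Second, the longest path that a requirement permits is already a hardness gadget for it. One reduction therefore covers all three problems and all the stated values of $\ell$.

The whole proof consists of Theorems 3.2 and 3.3. The only outside result it uses is that Vertex Cover is NP-complete on graphs of maximum degree at most three (Garey et al., 1976).

Two supplements are not needed for the Main Theorem. Proposition 3.4 classifies the remaining values of $\ell$. Section 4 proves the corresponding dichotomy for control by adding or deleting voters. We do not revisit abstentions or other forms of control. Two proofs from these supplements are deferred to the Appendix.

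## 2 Model and Definitions

A *cLD election* consists of a directed graph $G(N,E)$ on $n$ voters, with a nonnegative rational *voting cost* $v(i)$ and *delegating cost* $d(i)$ for each voter $i$. An edge $(i,j)$ allows $i$ to delegate to $j$, and $\Delta$ is the maximum out-degree.

A *solution* $(C,D)$ consists of a set $C$ of *casting voters* and a set $D$ of edges, one leaving each voter outside $C$. We always require that every voter reaches $C$ along $D$. The *cost* of the solution is
$$\sum_{i\in C}v(i)+\sum_{i\notin C}d(i).$$

All trees in this paper, including paths and stars, are directed towards their root. A solution is thus a spanning forest of $G$ whose roots are the casting voters. We call its components *delegation trees*. The *voting power* of a casting voter is the number of voters in her tree, and the *depth* of a voter is her distance to the root.

| | Bounded Max Length / Bounded Power / Bounded Sum Length |
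|---|---|
| **Input** | A cLD election and positive integers $\beta$ and $\ell$. |
| **Question** | Is there a solution of cost at most $\beta$ such that, in each delegation tree, the largest depth / the number of voters / the sum of the depths is at most $\ell$? |

Given a weight function $w$ and a capacity $L$, call a tree with root $r$ *admissible* if
$$\sum_{i\ne r}w(\operatorname{dist}(i,r))\le L,$$
where the sum runs over its voters. A solution is admissible if all its delegation trees are. Each problem asks for an admissible solution within the budget, with the following parameters.

| Problem | $w(t)$ | $L$ |
|---|---|---|
| Bounded Max Length | $0$ if $t\le\ell$, and $1$ otherwise | $0$ |
| Bounded Power | $1$ | $\ell-1$ |
| Bounded Sum Length | $t$ | $\ell$ |

**Example 2.1.** Take the edges $2\to1$, $3\to2$, $4\to2$ and $5\to1$. If only voter 1 casts, her tree has largest depth 2, five voters, and sum of depths 6. If voter 2 also casts, the trees are $\{1,5\}$ and $\{2,3,4\}$. This second solution is admissible for all three problems when $\ell=3$.

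## 3 Feasible Delegation Functions

Without the bound $\ell$, the problem is called Delegate Reachability. For completeness, we recall the argument of Alouf-Heffetz et al. (2025, Theorem 3.1) for this case.

**Proposition 3.1.** *Delegate Reachability is solvable in polynomial time.*

*Proof.* A set $C$ extends to a solution exactly when it meets every strongly connected component that no edge leaves. Necessity is clear, and for sufficiency each voter delegates along a shortest path to $C$. The cost is $\sum_{i\in N}d(i)+\sum_{i\in C}(v(i)-d(i))$. It is therefore optimal to take all voters with $v(i)<d(i)$, and then a minimizer of $v-d$ from each such component not yet met. ∎

### 3.1 Bounded Length and Bounded Power

We now prove the Main Theorem, beginning with its positive half.

**Theorem 3.2.** *For $\Delta\le1$, Bounded Max Length, Bounded Power and Bounded Sum Length are solvable in polynomial time.*

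*Proof.* No tree has total weight above $n^2$, so we may assume $L\le n^2$.

Suppose first that $G$ is a tree, and let $T_i$ be the subtree of all voters who can reach $i$, including $i$. Number the voters $1,\dots,n$ in depth-first preorder from the root. Then $T_i$ is the interval $\{i,\dots,i^+-1\}$, where $i^+=i+|T_i|$. Let $\operatorname{opt}(i)$ be the least cost of an admissible solution of $T_i$, in which $i$ necessarily casts. We compute $\operatorname{opt}(r)$ for $r=n,\dots,1$.

A solution of $T_r$ consists of the delegation tree $Q$ of $r$, together with a solution of $T_i$ for each $i\notin Q$ whose out-neighbor is in $Q$. These subtrees partition $T_r\setminus Q$ and can be optimized independently. To choose $Q$, start with $Q=\{r\}$ and scan $T_r$ from position $r+1$. At voter $i$ there are two options:

- $i$ delegates and joins $Q$. We pay $d(i)$, use $w(\operatorname{dist}(i,r))$ units of capacity, and move to $i+1$.
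- $i$ casts. We pay $\operatorname{opt}(i)$ for all of $T_i$ and jump to $i^+$.

The scan arrives at $i$ exactly when the out-neighbor of $i$ has joined $Q$, so each possible $Q$ arises from exactly one scan. The least cost $g_r(i,b)$ of finishing the scan from position $i$ with remaining capacity $b$ satisfies
$$g_r(i,b)=\min\Big\{\,d(i)+g_r\big(i+1,\;b-w(\operatorname{dist}(i,r))\big),\;\;\operatorname{opt}(i)+g_r(i^+,b)\Big\}$$
for $r<i<r^+$ and $0\le b\le L$. The boundary values are $g_r(\cdot,b)=\infty$ for $b<0$ and $g_r(r^+,b)=0$ for $b\ge0$. Evaluating in decreasing order of $i$ gives $\operatorname{opt}(r)=v(r)+g_r(r+1,L)$. We thus obtain $\operatorname{opt}(1)$ with $O(n^2(L+1))$ arithmetic operations.

In general, we treat each weakly connected component separately. All its voters lead to the same sink or the same cycle. In the first case it is a tree. In the second, some voter on the cycle must cast, and removing her outgoing edge leaves a tree. We try each such voter and keep the cheapest result. Finally, we compare the total over all components with $\beta$. ∎

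For the negative half, we only need to know that small stars are admissible and long paths are not.

**Theorem 3.3.** *For every $\Delta\ge2$, Bounded Max Length, Bounded Power and Bounded Sum Length are NP-complete for every fixed $\ell\ge1$, $\ell\ge4$ and $\ell\ge3$, respectively. This holds even on acyclic graphs with $v\equiv1$ and $d\equiv0$.*

*Proof.* A solution can be checked in polynomial time. For the stated values of $\ell$, every star with at most three leaves is admissible, while the path on $\ell+2$ voters is not. Let $p\ge2$ be the largest number of voters on an admissible path. Since $w$ is nonnegative and nondecreasing, subtrees of admissible trees are admissible.

Let $(H,k)$ be an instance of Vertex Cover, where $H=(V,F)$ has maximum degree at most three. For each $u\in V$, create a separate directed path $P_u$ on $p$ voters, whose first voter is called $u$. For each $e\in F$, create a voter $e$ with an edge to each of its two endpoints. Set $v\equiv1$, $d\equiv0$ and $\beta=|V|+k$.

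Suppose $S$ is a vertex cover with $|S|\le k$. Let the voters in $S$ and the last voter of each path cast. Each edge voter delegates to an endpoint in $S$, and everyone else delegates along her path. The cost is at most $\beta$. Every delegation tree is a star with at most three leaves or a path on at most $p$ voters, so the solution is admissible.

Conversely, take an admissible solution of cost at most $\beta$. The last voters of the $|V|$ paths must cast, so at most $k$ other voters do. For each of these others, mark one vertex of $H$: mark $u$ for a voter on $P_u$, and either endpoint for an edge voter. Suppose an edge $e$ has no marked endpoint. Then $e$ delegates, say to $u$, and so does every voter of $P_u$ except the last. A delegation tree now contains a path on $p+1$ voters, a contradiction. Hence the marked vertices form a vertex cover of size at most $k$.

This construction has $\Delta=2$. For a larger $\Delta$, add a separate voter with edges to $\Delta$ new sinks, and raise $\beta$ by $\Delta$. ∎

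This completes the proof of the Main Theorem. Replacing the path by a small star lowers two of the thresholds, and the values below those are tractable.

**Proposition 3.4.** *For every $\Delta\ge2$, Bounded Power with $\ell=3$ and Bounded Sum Length with $\ell=2$ are NP-complete. Bounded Power with $\ell\le2$ and Bounded Sum Length with $\ell=1$ are solvable in polynomial time on all graphs.*

## 4 Strategic Control

Alouf-Heffetz et al. also consider an agent who wants a designated voter $x$ to be the most powerful one. In this setting there is no bound $\ell$. Say that $x$ *wins* if, in every solution of minimum cost, $x$ casts and has more power than any other casting voter.

| | Control by Adding / Deleting Voters (CAV / CDV) |
|---|---|
| **Input** | A cLD election, a voter $x$ and a positive integer $k$. For CAV, also a set $N_r\ni x$ of registered voters. |
| **Question** | Can $x$ be made to win by adding at most $k$ voters to $N_r$ (CAV), or by deleting at most $k$ voters from $N$ (CDV)? |

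They prove hardness of CDV from Clique, using unbounded out-degree. The reduction below is shorter and needs only out-degree two. The reduction for CAV is theirs.

**Theorem 4.1.** *CAV and CDV are NP-hard, even when $\Delta\le2$, $v\equiv1$ and $d\equiv0$.*

*Proof.* Take $(H,k)$ as in Theorem 3.3, with $1\le k\le|V|$.

For CDV, orient $H$ with out-degrees at most two. To do so, join an auxiliary vertex to all vertices of odd degree, orient each component along an Euler tour, and remove the auxiliary vertex. Then add a separate edge $x'\to x$. Deleting a vertex cover gives $x$ power two and all other casting voters power one. Conversely, if $x$ wins, then no surviving voter of $H$ delegates in a solution of minimum cost, since $x$ has power at most two. No edge of $H$ can then survive, because using it would lower the cost.

For CAV, make each $u\in V$ an unregistered voter with an edge to $x$. Make each $e\in F$ a registered voter with edges to its endpoints, and add a separate star on $|F|+k$ registered voters. The graph is acyclic, so exactly the sinks cast in a solution of minimum cost. After adding $S\subseteq V$ with $|S|\le k$, the power of $x$ is $1+|S|$ plus the number of edges covered by $S$. This exceeds $|F|+k$, so that $x$ wins, exactly when $S$ is a vertex cover of size $k$. ∎

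Both problems become tractable at out-degree one, as stated in Theorems 4.5 and 4.6 of Alouf-Heffetz et al.

**Theorem 4.2.** *For $\Delta\le1$, CAV and CDV are solvable in polynomial time.*

Our proof for CDV follows their greedy approach. For CAV we reuse the scan of Theorem 3.2. Their argument assumes that additions cannot turn $x$ into a casting voter, and this can fail when a cycle is closed.

**Example 4.3.** Take the cycle $x\to y\to z\to x$ with only $z$ unregistered. Let $d\equiv0$, $v(x)=1$ and $v(y)=v(z)=2$. Before $z$ is added, the cheapest solution has $C=\{y\}$. Afterwards it has $C=\{x\}$.

## 5 Conclusion

The three bounded problems share a complexity threshold for a common reason. With one approval per voter, choosing a delegation tree is a knapsack problem on a tree. With two approvals, a voter can be placed in front of two paths that are both full, and deciding which paths to cut is Vertex Cover. Together with Proposition 3.4, this classifies the three problems for every fixed $\Delta$ and $\ell$.

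We have not tried to optimize running times. It would be interesting to know whether the description by $w$ and $L$ also gives a common approximation algorithm for bounded out-degree.

# Appendix

## Deferred Proof from Section 3

### Proof of Proposition 3.4

For Bounded Power with $\ell=3$ and Bounded Sum Length with $\ell=2$, stars with at most two leaves are admissible, and no tree with four or more voters is. In the reduction of Theorem 3.3, replace $P_u$ by the star $u\to c_u\leftarrow u'$. Order the edges of $H$ at $u$. The first two edge voters point to $u$, and the third, if present, points to $c_u$. The costs and budget are unchanged.

Given a vertex cover $S$ of size at most $k$, let $S$ and all voters $c_u$ cast. Each edge voter delegates into the star of an endpoint in $S$. Every delegation tree is then a star with at most two leaves.

Conversely, all voters $c_u$ must cast, and we mark a vertex for each of the at most $k$ other casting voters as before. An edge with no marked endpoint would delegate into a star whose two leaves both delegate. This gives a tree with at least four voters, so the marked vertices must form a cover. Larger values of $\Delta$ are handled as before.

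For Bounded Power with $\ell=1$, everyone casts. In the two remaining cases, a tree is admissible exactly when it has at most two voters. The possible sets $D$ are then the matchings of $G$, and the cost is
$$\sum_{i\in N}v(i)-\sum_{(i,j)\in D}\big(v(i)-d(i)\big).$$
Give each edge $(i,j)$ with $i\ne j$ the weight $v(i)-d(i)$, keep the heavier of any two opposite edges, and forget directions. A maximum-weight matching minimizes the cost, and one can be found in polynomial time (Edmonds, 1965). ∎

## Deferred Proof from Section 4

### Proof of Theorem 4.2

Throughout, components are weakly connected components. Write $\delta=v-d$. A voter with $\delta<0$ casts in every solution of minimum cost, whoever else is present, so we remove her outgoing edge. We also remove loops. In each component, the casting voters of a solution of minimum cost are then the sink, or a minimizer of $\delta$ on the cycle, together with an arbitrary set of voters with $\delta=0$.

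Call $x$ *anchored* if she is a sink or the unique minimizer of $\delta$ on a cycle. Her *core* $K$ consists of $x$ and all voters with a path to $x$ on which every voter other than $x$ has $\delta>0$. If $x$ is anchored on a cycle, that cycle lies in $K$.

**Claim.** *Voter $x$ wins if and only if she is anchored and every component of $G-K$ has fewer than $|K|$ voters.*

*Proof.* By the description above, $x$ casts in all solutions of minimum cost exactly when she is anchored. In that case her tree always contains $K$, and every other tree lies in a component of $G-K$. This proves sufficiency.

For necessity, note that a voter outside $K$ with an edge into $K$ has $\delta=0$. Let these voters cast, together with the sink or one cycle minimizer of each component. This solution has minimum cost, and its trees are $K$ and the components of $G-K$. ∎

**Deleting voters.** If $x$ is not anchored, only the deletion of her out-neighbor can anchor her. We make this deletion and decrease $k$ by one. So assume that $x$ is anchored, with core $K$.

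If deleting $S$ makes $x$ win, then so does deleting $S\setminus K$. Indeed, $x$ stays anchored, her core is no smaller, and the graph outside the core is a subgraph of the previous one. It remains to delete the fewest voters from $G-K$ so that all components have fewer than $q=|K|$ voters. We use a standard greedy rule, similar to that of Kundu and Misra (1977).

For a voter $i$ on no cycle, let $T_i$ be the tree of voters who can reach $i$ in the current graph. While some $T_i$ has at least $q$ voters, choose an inclusion-minimal one and delete $i$. This is safe: any successful set of deletions meets $T_i$, and its part in $T_i$ can be replaced by $\{i\}$.

Any component that still has at least $q$ voters consists of a cycle with trees of fewer than $q$ voters attached by single edges. It needs a deletion, and the deletions in an attached tree can be replaced by the cycle voter to which that tree points. For each such component separately, we try deleting each cycle voter, finish with the greedy rule, and keep the best result.

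**Adding voters.** Let $K^*$ be the core of $x$ in the full graph $G$. Ignoring the edge leaving $x$, it is a tree rooted at $x$. We show that control is possible exactly when some subtree $K\ni x$ of $K^*$ has at most $k$ unregistered voters and satisfies both of the following conditions.

1. Suppose $x$ has an out-neighbor $y$ in $G$. If $x$ is anchored in $G$ and $y\in N_r$, then $y\in K$. If $x$ is not anchored in $G$, then $y\notin N_r\cup K$.
2. Every component of $G[N_r\setminus K]$ has fewer than $|K|$ voters.

By the Claim, the core obtained after a successful addition is such a subtree. Conversely, given such a $K$, add the voters of $K\setminus N_r$. Condition 1 makes $x$ anchored. Her core contains $K$, so she wins by Condition 2 and the Claim.

We try each value of $q=|K|$. For $i\in N_r\setminus\{x\}$, let $B_i$ be the set of voters who can reach $i$ in $G[N_r\setminus\{x\}]$, including $i$. If $i\notin K$, then $B_i$ is connected and disjoint from $K$. Moreover, each component of $G[N_r\setminus K]$ lies in $B_i$ for one of its members $i$. Condition 2 therefore says exactly that $K$ contains every $i$ with $|B_i|\ge q$.

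Unless Condition 1 fails outright because $y$ is registered, the two conditions thus only require some voters and forbid at most one. We discard $q$ if a required voter lies outside $K^*$. Otherwise, number $K^*$ in preorder with $x=1$, and define $i^+$ within this tree. Let $c(i)=1$ for unregistered voters and $c(i)=0$ for registered ones. The scan of Theorem 3.2 becomes
$$h(i,b)=\min\{\,c(i)+h(i+1,b-1),\;\;h(i^+,b)\,\},$$
where $b$ is the number of voters still to be selected. The first option has value $\infty$ if $i$ is forbidden or $b=0$. The second has value $\infty$ if the subtree of $i$ contains a required voter. At position $|K^*|+1$, the value is $0$ for $b=0$ and $\infty$ otherwise.

Control is possible exactly when $h(2,q-1)\le k$ for some remaining $q$. There are at most $n$ tables, each with $O(n^2)$ entries. ∎
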